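# Cancelling the Cost of Delay: Minimax Linear Bandits in Constant Time per Round, and the Value of One Timely Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonstochastic learner whose updates lag $d$ rounds behind its losses normally pays regret of order $\sqrt{dT}$. We show that this cost can be cancelled by a second, very small learner that only chooses between points sampled by the first.

Our main application is to adversarial linear bandits. On any convex body in $\mathbb R^K$ given by a membership oracle, we obtain the minimax regret $\tilde O(K\sqrt T)$ with $\mathrm{poly}(K,\log T)$ oracle calls over the whole game and total running time $O(T)+\mathrm{poly}(K,\log T)$. The same resources give the minimax regret $\tilde O(\sqrt{K(K+d)T})$ under feedback delay $d$.

Our second application is to delay imposed by the environment. If the learner can obtain $\tilde O(\sqrt T)$ timely bits about its own loss, the $\sqrt{dT}$ term disappears for experts, combinatorial semi-bandits, MDPs with known transitions, and linear bandits. For experts, we give matching upper and lower bounds on the value of any number of such bits.

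## 1 Introduction

There are two reasons why a learner may act on old information: its feedback may arrive late, or its update may be too expensive to perform often. Against nonstochastic losses, both appear to cost regret of order $\sqrt{dT}$, where $d$ is the lag and $T$ is the number of rounds.

Van der Hoeven, Zierahn, Lancewicki, Rosenberg, and Cesa-Bianchi (2023) identified the source of this cost under bandit feedback. Their decomposition of the regret of Follow The Regularized Leader (FTRL) isolates a drift term that involves only the true missing losses, and not their estimates. They also drew attention to a trade-off in linear bandits. Scrible (Abernethy et al., 2008) takes $O(K^3)$ time per round, given an efficient barrier, but has regret $\tilde O(K^{3/2}\sqrt T)$. The algorithms that attain the optimal $\tilde O(K\sqrt T)$ on general sets are far slower. Running them less often does not solve the problem, because their drift term dominates once the lag exceeds $K$.

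We show that the drift term can be cancelled. For exponential weights, it is the variance of the missing cumulative loss under the learner's own distribution. When this variance is large, two independent samples from that distribution have very different losses, and a little timely feedback suffices to favor the better one. The resulting gain offsets the drift, and it can even exceed it.

The protocol is as follows. An oblivious adversary fixes affine losses $\ell_1,\dots,\ell_T:\mathcal W\to[0,1]$ on a compact convex set $\mathcal W\subset\mathbb R^K$, and delays $d_t\le d$. In round $t$ the learner plays $a_t\in\mathcal W$ and incurs a loss $y_t\in[0,1]$ with mean $\ell_t(a_t)$. Application-specific feedback about this round arrives at the end of round $t+d_t$. Given the past and $a_t$, the law of the loss and feedback depends only on $t$ and $a_t$. The regret is
$$\mathcal R_T=\max_{u\in\mathcal W}\ \mathbb E\sum_{t=1}^T\big(y_t-\ell_t(u)\big).$$
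Our main theorem concerns this standard model. In our other results, the learner may also *probe* a few rounds of its choice. Probing round $t$ returns, at the end of that round, one bit that equals $1$ with probability $y_t$.

### 1.1 Contributions

**Linear bandits.** Theorem 6, our main result, gives regret $\tilde O(\sqrt{K(K+d)T})$ on every convex body, without probes. This matches the lower bound of Ito et al. (2020). The algorithm draws only $\tilde O(K^2)$ samples from log-concave distributions during the whole game, and it never plays any other point. Its remaining work is $O(T)+\tilde O(K^4)$. For $T\ge\mathrm{poly}(K)$, minimax regret therefore costs constant amortized time per round. To our knowledge, all earlier algorithms with $\mathrm{poly}(K)\sqrt T$ regret on general convex bodies access the body $\Omega(T)$ times, even when $d=0$.

**New analysis.** Lemmas 1 and 2 show that one probe per block of rounds cancels the cross terms responsible for the cost of delay. What remains has the form of the usual FTRL bound without delay.

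**Experts.** With $N$ experts, $b$ probes, and constant delay $1\le d\le\sqrt{T/\log N}$, the minimax regret is
$$\Theta\Big(\sqrt{T\log N}+\min\Big\{\sqrt{dT\log N},\ \frac{T\log N}{b}\Big\}\Big).$$
Thus $\sqrt{T\log N}$ timely bits are, up to a constant factor, as good as receiving every loss vector on time.

**Semi-bandits and MDPs.** With $\tilde O(\sqrt T)$ probes, up to factors polynomial in the dimension, we recover the optimal non-delayed regret in each of the three settings of van der Hoeven et al. (2023). The delay contributes only an additive term that is linear in $d$ and logarithmic in $T$ (Theorems 4 and 7).

### 1.2 Additional related work

**Delayed feedback.** The $\sqrt{dT}$ rate goes back to Weinberger and Ordentlich (2002), whose device of interleaving copies of a learner we use. For bandits, see Cesa-Bianchi et al. (2019) and Zimmert and Seldin (2020). Qiao and Wu (2026) study the related cost of batching. Esposito et al. (2023) study timely intermediate observations that determine the distribution of the loss. Kulkarni et al. (2026) introduce delays deliberately in adversarial MDPs, for statistical purposes.

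**Efficient linear bandits.** Optimal regret through log-concave distributions is due to Bubeck and Eldan (2015) and Hazan and Karnin (2016), and with delay to Ito et al. (2020). Hazan and Karnin also use random samples as an exploration set. Sampling each element of such a set once per phase goes back to Awerbuch and Kleinberg (2004). Ito et al. (2019) use $\tilde O(T)$ linear optimization calls against adversarial losses, up to factors polynomial in $K$, and $\mathrm{poly}(K,\log T)$ calls against stochastic losses. Sato and Ito (2025) obtain constant time per round for multi-armed bandits.

**Lazy updates and two samples.** With full information, an algorithm can resample its action only about $\sqrt T$ times (Kalai and Vempala, 2005; Geulen et al., 2010). Bandit algorithms with $\sqrt T$ regret cannot switch so rarely (Dekel et al., 2014). Our probing rule resembles the Shrinking Dartboard of Geulen et al., which abandons an expert with probability increasing in its loss but resamples from up-to-date weights. Bhaskara et al. (2023) showed that being told in advance which of two samples is better offsets the stability term of a learner. We obtain a related gain from past feedback alone.

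## 2 Preliminaries

We assume that $T\ge3$ and $d\le T$ are known. To complete a final block of rounds, we append fictitious rounds with zero loss. For a distribution $q$ on $\mathcal W$ and an affine function $f$, let $q(f)$ and $\sigma_q(f)$ denote the mean and standard deviation of $f$ under $q$. The notation $\tilde O$ hides powers of $\log T$. We use the following standard facts.

**Self-concordance** (Nesterov, 2004, Chapter 4). Suppose that $R/\lambda$ is self-concordant on the relative interior of $\mathcal W$ and diverges at its relative boundary. Let $\|\cdot\|_w$ be the norm induced by $\nabla^2R(w)$ on directions parallel to $\mathcal W$. Let $\|f\|_w^*$ be the dual norm of the linear part of $f$. Then $\|v\|_w\le\sqrt\lambda$ implies $w+v\in\mathcal W$. If $L$ is affine, $w$ minimizes $L+R$, and $\|f\|_w^*\le\sqrt\lambda/2$, then
$$\min(L+f+R)\ge\min(L+R)+f(w)-(\|f\|_w^*)^2.\tag{1}$$
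Every $\mathcal W$ has a self-concordant barrier $\Psi$ with parameter at most $K$ (Chewi, 2021). It satisfies $\Psi((1-1/T)u+w/T)\le\Psi(w)+K\log T$ for all $u\in\mathcal W$ and relatively interior $w$.

**Log-concavity** (Lovász and Vempala, 2007, Section 5). A real log-concave variable $X$ with standard deviation $\sigma>0$ has density at most $1/\sigma$ and satisfies $\mathbb P(|X-\mathbb EX|>r\sigma)\le e^{1-r}$. Hence $\mathbb E|X-\mathbb EX|^k\le e\,k!\,\sigma^k$, and summing the exponential series gives
$$\log\mathbb Ee^{\eta(X-\mathbb EX)}\le6\eta^2\sigma^2\qquad\text{if }|\eta|\sigma\le1/2.\tag{2}$$

**Sampling** (Lovász and Vempala, 2006). Suppose that $\mathcal W$ has a membership oracle and lies between given concentric balls of radii $r_1\le r_2$. One can sample within total variation $\epsilon$ of the density proportional to $e^{-\theta^\top x}$ on $\mathcal W$. The number of oracle calls and arithmetic operations is polynomial in $K$, $\log(r_2/r_1)$, $\log(1+r_2\|\theta\|_2)$, and $\log(1/\epsilon)$.

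## 3 Analysis

Divide the rounds into blocks $I_1,I_2,\dots$ of length $n\ge\max\{d,1\}$, and let $G_j=\sum_{t\in I_j}\ell_t$. We write $\mathbb E_j$ for expectation given everything that happened before block $j$. Each application supplies a rule for choosing a distribution, a way to explore, and an affine estimate $\hat G_j$ of $G_j$.

> **Algorithm 1: Delayed learning with one probe per block**
>
> For each block $j$:
> 1. Compute a distribution $q_j$ on $\mathcal W$ from $\hat L_j=\hat G_{j-2}+\hat G_{j-4}+\cdots$. Let $w_j$ be its mean.
> 2. Draw exploration points $e_t\in\mathcal W$, $t\in I_j$, with $\mathbb E_je_t=w_j$. Independently draw fair bits $\xi_t$, two points $x,x'\sim q_j$, and a uniform round $s\in I_j$. The *held point* is initially $x$.
> 3. In round $t$, play $e_t$ if $\xi_t=1$, and the held point otherwise.
> 4. If $\xi_s=0$, probe round $s$. If the probe returns $1$, the held point is $x'$ for the rest of the block.
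> 5. When the feedback of the block has arrived, compute $\hat G_j$.

Step 1 is feasible because $n\ge d$. Write $\sigma_j=\sigma_{q_j}$. The effect of the probe can be computed exactly.

**Lemma 1.** *In every block,*
$$\mathbb E_j\sum_{t\in I_j}y_t=G_j(w_j)-\frac1{8n}\Big(\sigma_j^2(G_j)-\sum_{t\in I_j}\sigma_j^2(\ell_t)\Big).$$

A learner that stays fixed during a block pays a stability term proportional to $\sigma_j^2(G_j)$. This can be of order $n^2$, whereas updating in every round costs order $n$. The expression in parentheses is exactly the difference between the two, which leads to the following bound.

**Lemma 2.** *Let $\Phi$ be a real function on affine functions, with $\Phi(0)=0$ and $\Phi(L)\le L(u)+\rho$ for a fixed $u\in\mathcal W$ and all $L$. Suppose that each $\hat G_j$ is bounded, that $\mathbb E_j\hat G_j=G_j$, and that almost surely*
$$\hat G_j(w_j)\le\Phi(\hat L_j+\hat G_j)-\Phi(\hat L_j)+\frac{\sigma_j^2(\hat G_j)}{8n}.\tag{3}$$
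*Then*
$$\mathbb E\sum_{t}\big(y_t-\ell_t(u)\big)\le2\rho+\frac1{8n}\sum_j\mathbb E\Big[\sigma_j^2(\hat G_j-G_j)+\sum_{t\in I_j}\sigma_j^2(\ell_t)\Big].$$

Both proofs are in Appendix A. To interpret the bound, suppose that $\hat G_j$ is a sum of conditionally independent unbiased estimates $\hat\ell_t$. The expected bracket is then $\sum_{t\in I_j}\mathbb E\sigma_j^2(\hat\ell_t)$, which is the usual cost of bandit feedback. The term that van der Hoeven et al. (2023) call $H_1$, and that produces their dependence on the total delay, has no counterpart here.

## 4 Prediction with Expert Advice

Here $\mathcal W$ is the simplex over $N\ge2$ experts. Playing a point means following an expert sampled from it, and the delayed feedback is the entire loss vector.

**Theorem 3.** *Let $d_t=d\ge1$ for all $t$.*

1. *For every integer $n\ge d$, Algorithm 1 with exponential weights uses at most $\lceil T/n\rceil$ probes and has $\mathcal R_T\le16n\log N+T/(32n)$.*
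2. *If $d^2\log N\le T$, the minimax regret with at most $b\le T$ probes is*
$$\Theta\big(\sqrt{T\log N}+\min\{\sqrt{dT\log N},\ T\log N/b\}\big).$$
*The lower bound holds even if a probe reveals the entire loss vector.*
3. *If $N\ge2d$ and $T\ge d\log_2N$, the minimax regret is at least $\frac d2\lfloor\log N/\log(2d)\rfloor$, even if every round is probed.*

The proof is in Appendix B. Part 1 gives regret $O(\sqrt{T\log N}+d\log N)$, and part 3 shows that the additive term is necessary up to a factor $\log(2d)$.

Both kinds of feedback matter. For $d=\sqrt T$ and $N\ge T$, delayed full information alone gives regret $\tilde\Theta(T^{3/4})$, ignoring factors of $\log N$. Immediate bandit feedback alone gives linear regret. Together they give $O(\sqrt T\log N)$.

## 5 Combinatorial Semi-Bandits and Markov Decision Processes

We treat these two settings together. Let $\mathcal W\subseteq[0,1]^K$. Playing $w$ generates $v\in\{0,1\}^K$ with $\mathbb Ev=w$ and $\|v\|_1\le B$, where $1\le B\le K$. The learner pays $c_t^\top v$, where $c_t\in[-1,1]^K$. Its delayed feedback consists of $v$ and the coordinates of $c_t$ selected by $v$. Probes use the normalized loss $y_t=\frac12+c_t^\top v/(2B)$.

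For semi-bandits, $\mathcal W$ is the convex hull of the action set. For an MDP with known transitions, horizon $H$, $S$ states, and $A$ actions, $\mathcal W$ is the set of occupancy measures and $v$ indicates the trajectory. In that case $K=HSA$ and $B=H$.

**Theorem 4.** *For every integer $n\ge\max\{d,1\}$, an instance of Algorithm 1 uses at most $\lceil T/n\rceil$ probes and has regret, measured in the costs $c_t$, at most*
$$4\sqrt{BKT\log(eK/B)}+64nBK^2\log T+2B.$$

The proof, in Appendix C, uses the hybrid regularizer of van der Hoeven et al. (2023) plus a barrier for $\mathcal W$. The barrier leaves room for a distribution $q_j$ whose covariance is exactly $8n$ times the inverse Hessian.

With $O(K^{3/2}\sqrt{BT}\log T)$ probes and $d\ge1$, the bound is $O(\sqrt{BKT\log(eK/B)}+dBK^2\log T)$. For MDPs, the leading term is $H\sqrt{SAT\log(eSA)}$. Without probes, the additional terms $B\sqrt{dT}$ and $H\sqrt{dT}$ are unavoidable (see van der Hoeven et al., 2023, Sections 4 and 5).

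## 6 Linear Bandits

Now $\mathcal W$ is a convex body and the feedback is $y_t$. Let $q_{\eta,L}$ be the distribution on $\mathcal W$ with density proportional to $e^{-\eta L}$.

**Menus.** A *menu* is a list of independent samples $x_1,\dots,x_M$ from such a distribution $q$. We take $M=2\lceil C(K+\log T)\rceil$ for a sufficiently large absolute constant $C$. We identify an affine function with its vector of values on the menu. For $v\in\mathbb R^M$, define
$$\bar v=\frac1M\sum_iv_i,\qquad\|v\|^2=\frac1M\sum_iv_i^2,\qquad\Delta_i(v)=v_{2i-1}-v_{2i},\qquad\Gamma(v)=\frac1M\sum_{i\le M/2}|\Delta_i(v)|.$$
The seminorm $\Gamma$ is the gain from choosing the better point of a random pair. It satisfies $\Gamma(v)\le\|v\|$. Let $\Pi v$ be a least-squares affine fit to $v$.

**Lemma 5.** *With probability at least $1-T^{-2}$, the menu is* good*: for every affine $f$,*
$$\sigma_q(f)\le32\,\Gamma(f)\qquad\text{and}\qquad|\bar f-q(f)|\le\Gamma(f)/8.$$

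On a good menu, only the zero affine function vanishes at every menu point. Hence $\Pi$ is unique and linear, and $\Pi f=f$ for affine $f$.

**Sweeps.** A *sweep* consists of $m$ consecutive rounds, where $m$ is a multiple of $M$. The indices $i_t$ run cyclically through $1,\dots,M$ from a uniform starting index, and the $\xi_t$ are independent fair bits. When $\xi_t=1$, the learner plays $x_{i_t}$. The sweep returns $Z\in[0,2m]^M$ with entries
$$Z(i)=2M\sum_t\xi_ty_t\mathbb I\{i_t=i\}.$$
Let $F$ be the sum of the losses $\ell_t$ in the sweep. Given the past and the menu,
$$\mathbb EZ=F,\qquad\mathbb E\|Z-F\|^2\le m^2.\tag{4}$$

> **Algorithm 2: Linear bandits with rarely changing menus**
>
> Input: sweep length $m$ and a multiple $n$ of $m$. Set $Q=1+2^{18}K\log T$, $\hat L=0$, and $h=n$.
>
> 1. Start an epoch. Set $\eta=2^{-18}/h$ and draw a menu from $q_{\eta,\hat L}$. Set $Y=0\in\mathbb R^M$ and $z=0\in\mathbb R^{M/2}$.
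> 2. Play $n/m$ sweeps. When $\xi_t=0$, choose a uniform $i\le M/2$, and play $x_{2i-1}$ with probability $(1-z_i)/2$ and $x_{2i}$ otherwise. After each sweep, add $Z$ to $Y$ and replace each $z_i$ by $z_i+\Delta_i(Z)/h$, clipped to $[-1,1]$.
> 3. If $\Gamma(\Pi Y)<h$, return to step 2. Otherwise add $\Pi Y$ to $\hat L$, multiply $h$ by $1+1/(16Q)$, and return to step 1.

Let $m$ be the least positive multiple of $M$ that is at least $d$. Let $n$ be the least multiple of $m$ that is at least $\sqrt{mT/(K\log T)}$. We run two copies of Algorithm 2 on alternate sweeps, so each copy has all its feedback when its next sweep begins.

We count arithmetic operations and uniform random draws at unit cost. An action is issued as an index into a stored menu. Writing out its coordinates instead would cost $K$ per round.

**Theorem 6.** *Without any probes, this learner guarantees*
$$\mathcal R_T=O\Big(\sqrt{K(K+d+\log T)\,T\log T}\Big).$$
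*It draws $O(K\log^2T)$ menus, and therefore plays at most $\tilde O(K^2)$ distinct points. Apart from sampling, it performs $O(T)+\tilde O(K^4)$ operations.*

*Suppose that $\mathcal W$ has a membership oracle and lies between given concentric balls of radii $r_1\le r_2$. Then the same regret bound is attained with $P$ oracle calls and $O(T)+P$ operations in total, where $P=\mathrm{poly}(K,\log T,\log(r_2/r_1))$.*

We outline the argument here and give the proof in Appendix D. The exponential weights are frozen during an epoch, while the variables $z_i$ learn which point of each pair is better. The epoch ends only when this choice is worth $h$. The gain then exceeds the cost of freezing by $h/16$, up to estimation noise. We spend this surplus on lowering the learning rate, which would normally increase the regret. As a result, $h$ grows geometrically at no cost. No epoch can end once $h>2T$, so there are few epochs.

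Because the observations may be noisy, the theorem also applies to a nonconvex action set with convex hull $\mathcal W$. Each menu point is written once as a mixture of $K+1$ actions and is played by sampling from that mixture.

If probes are available, the same menus and sweeps remove the $\sqrt{dT}$ term.

**Theorem 7.** *An instance of Algorithm 1 uses at most $\sqrt{T\log T}+1$ probes and guarantees*
$$\mathcal R_T=O\big(\sqrt{K(K+\log T)\,T\log T}+dK\log T\big).$$

## 7 Future Work and Discussion

The drift of a slow learner can be offset by a fast learner that chooses between the slow learner's samples. In linear bandits, this confines all access to the geometry of the action set to $\tilde O(K)$ moments of the game.

Our guarantees hold in expectation against oblivious adversaries, and they depend on the maximum delay rather than the total delay. We have not optimized the constants, which are large. The term $\sqrt{KdT}$ in Theorem 6 is optimal for losses bounded on $\mathcal W$. Under Euclidean bounds, however, van der Hoeven et al. (2023) obtain a leading delay term that is free of the dimension, and it would be interesting to attain it with our running time. The least number of distinct actions needed for minimax regret also remains open.

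## Appendix A. Deferred Proofs for the Analysis (Section 3)

**Proof of Lemma 1.** If the held point never changed, round $t$ would have expected loss $\ell_t(w_j)$. The change affects round $t$ exactly when $s<t$, $\xi_s=\xi_t=0$, and the probe returns $1$. Given $x$, $x'$, $s$, and the fair bits, a probe of round $s$ returns $1$ with probability $\ell_s(x)$. Therefore
$$\mathbb E_jy_t-\ell_t(w_j)=\frac1{4n}\sum_{s\in I_j,\,s<t}\mathbb E_j\big[\ell_s(x)(\ell_t(x')-\ell_t(x))\big]=-\frac1{4n}\sum_{s\in I_j,\,s<t}\mathrm{Cov}_{q_j}(\ell_s,\ell_t).$$
Sum over $t\in I_j$ and use $2\sum_{s<t}\mathrm{Cov}_{q_j}(\ell_s,\ell_t)=\sigma_j^2(G_j)-\sum_t\sigma_j^2(\ell_t)$. ∎

**Proof of Lemma 2.** The quadratic form $\sigma_j^2$ is fixed before block $j$, so unbiasedness gives
$$\mathbb E_j\sigma_j^2(\hat G_j)=\sigma_j^2(G_j)+\mathbb E_j\sigma_j^2(\hat G_j-G_j).$$
Substituting this into Lemma 1 yields
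$$\mathbb E_j\sum_{t\in I_j}y_t=\mathbb E_j\Big[\hat G_j(w_j)-\frac{\sigma_j^2(\hat G_j)}{8n}\Big]+\frac1{8n}\mathbb E_j\Big[\sigma_j^2(\hat G_j-G_j)+\sum_{t\in I_j}\sigma_j^2(\ell_t)\Big].$$
By (3), the first bracket is at most $\Phi(\hat L_{j+2})-\Phi(\hat L_j)$. These differences telescope separately over odd and even $j$, so their sum is at most $\sum_j\hat G_j(u)+2\rho$. The expectation of this bound is $\sum_t\ell_t(u)+2\rho$. ∎

## Appendix B. Deferred Proofs for Experts (Section 4)

**Proof of Theorem 3.** *Part 1.* Let $\eta=1/(8n)$ and $\Phi(L)=-\eta^{-1}\log\big(N^{-1}\sum_ie^{-\eta L(i)}\big)$. Let $q_j$ give expert $i$ probability proportional to $e^{-\eta\hat L_j(i)}$. Take $e_t=w_j$ and $\hat G_j=G_j$. The inequality $e^r\le1+r+r^2$ for $|r|\le1$ gives
$$\log q_j\big(e^{-\eta(G_j-G_j(w_j))}\big)\le\eta^2\sigma_j^2(G_j),$$
which is (3). Apply Lemma 2 to the best expert, with $\rho=8n\log N$ and $\sigma_j^2(\ell_t)\le1/4$.

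*Part 2.* For the upper bound, use part 1 with $n=\lceil\max\{d,T/b,\sqrt{T/\log N}\}\rceil$. If it gives a smaller bound, use instead $d+1$ interleaved copies of exponential weights without probes, which have regret $O(\sqrt{dT\log N})$.

For the lower bound, fix an integer $r\in[1,d]$ and form $k=\lfloor T/r\rfloor$ groups of $r$ rounds. Any remaining rounds have zero loss. In each group, every expert receives an independent fair loss in $\{0,1\}$, repeated $r$ times.

We have $k\ge T/(2r)\ge\frac12\log N$. By the standard estimate for the minimum of independent binomials, the best expert has expected loss at most $rk/2-c\sqrt{rT\log N}$, where $c>0$ is an absolute constant.

No delayed feedback about a group arrives in time to be used within that group. Every round up to and including the group's first probe therefore has conditional expected loss $1/2$. At most $b(r-1)$ rounds follow a probe in their own group, so the expected regret is at least
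$$c\sqrt{rT\log N}-b(r-1)/2.$$
Take $r=\min\{d,\lceil c^2T\log N/b^2\rceil\}$, with $r=d$ if $b=0$. Then $b\sqrt{r-1}\le c\sqrt{T\log N}$, and the regret is at least $\frac c2\sqrt{rT\log N}$. This has the claimed order.

*Part 3.* Let $k=\lfloor\log N/\log(2d)\rfloor$. Label the experts by strings in $\{1,\dots,2d\}^k$, using every string at least once, and draw a uniform secret string. In the $i$th group of $d$ rounds, for $i\le k$, an expert has loss $0$ if its $i$th letter is correct and loss $1$ otherwise. All later losses are zero.

The best expert has total loss zero. Within a group, the learner can only test $d$ guesses of a fresh letter that has $2d$ possible values. All of them fail with probability at least $1/2$, so each group costs at least $d/2$ in expectation. ∎

## Appendix C. Deferred Proofs for Semi-Bandits and MDPs (Section 5)

**Proof of Theorem 4.** Ignore the coordinates that vanish on all of $\mathcal W$. Let $k\le K$ be the dimension of $\mathcal W$; the case $k=0$ is trivial. Set $\lambda=8nK$ and
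$$R(w)=\frac1\eta\sum_iw(i)\log w(i)+\lambda\Big(\Psi(w)-\sum_i\log w(i)\Big).$$
For $\alpha\ge0$, the function $\phi(x)=\alpha x\log x-\log x$ satisfies $|\phi'''|\le2\phi''/x\le2(\phi'')^{3/2}$. Hence $R/\lambda$ is self-concordant.

Let $\Phi(L)=\min(L+R)-\min R$, and let $w_j$ minimize $\hat L_j+R$. Choose a basis $g_1,\dots,g_k$ that is orthonormal for $\|\cdot\|_{w_j}$. Let $q_j$ be uniform on the points $w_j\pm\sqrt{8nk}\,g_i$. These points belong to $\mathcal W$ because $8nk\le\lambda$, and
$$\sigma_j^2(f)=8n(\|f\|_{w_j}^*)^2\quad\text{for every affine }f.$$

Take $e_t=w_j$. If $v_t$ is the vector generated in round $t$, define
$$\hat\ell_t(w)=\frac12+\xi_t\sum_i\frac{v_t(i)c_t(i)}{Bw_j(i)}\,w(i),\qquad\hat G_j=\sum_{t\in I_j}\hat\ell_t,$$
with $\hat\ell_t=0$ in fictitious rounds. Within a block, these estimates are conditionally independent and unbiased for the normalized losses. They are bounded by induction on $j$, because a bounded $\hat L_j$ keeps $w_j$ in a compact subset of the relative interior.

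The logarithmic and entropic parts of the Hessian give, respectively,
$$(\|\hat\ell_t\|_{w_j}^*)^2\le\frac1{B\lambda},\qquad\mathbb E_j(\|\hat\ell_t\|_{w_j}^*)^2\le\frac{\eta K}{2B^2}.$$
The first bound implies $\|\hat G_j\|_{w_j}^*\le n/\sqrt\lambda\le\sqrt\lambda/2$, so (1) gives (3).

For a comparator $u$, apply Lemma 2 to $u'=(1-1/T)u+w_1/T$, whose total normalized loss differs from that of $u$ by at most $1$. On $\mathcal W$ we have $-B\log(eK/B)\le\sum_iw(i)\log w(i)\le0$. Hence
$$\rho=R(u')-R(w_1)\le\frac{B\log(eK/B)}\eta+2\lambda K\log T.$$
The normalized regret is therefore at most
$$\frac{2B\log(eK/B)}\eta+32nK^2\log T+\frac{\eta KT}{2B^2}+1.$$
Optimize over $\eta$ and multiply by $2B$. ∎

## Appendix D. Deferred Proofs for Linear Bandits (Section 6)

Let $U$ be uniform on $\mathcal W$, let $w_0=\mathbb EU$, and define $\Phi_\eta(L)=-\eta^{-1}\log\mathbb Ee^{-\eta L(U)}$. By the power mean inequality, $\Phi_\eta(L)$ is nonincreasing in $\eta$.

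For $u\in\mathcal W$, put $u'=(1-1/T)u+w_0/T$. The total losses of $u$ and $u'$ differ by at most $1$. The set $(1-1/T)u+\mathcal W/T$ has centroid $u'$ and relative volume $T^{-K}$. Restricting the expectation to this set and applying Jensen's inequality gives
$$\Phi_\eta(L)\le L(u')+\frac{K\log T}\eta.\tag{5}$$
For $q=q_{\eta,L}$ and affine $f$ with $\eta\sigma_q(f)\le1/2$, inequality (2) gives
$$q(f)\le\Phi_\eta(L+f)-\Phi_\eta(L)+6\eta\sigma_q^2(f).\tag{6}$$

**Proof of Lemma 5.** Both claims are trivial for constant $f$, so let $\sigma=\sigma_q(f)>0$. The variable $f(x_1)-f(x_2)$ is symmetric and has density at most $1/\sigma$. It therefore exceeds $\sigma/4$ with probability at least $1/4$.

This event is a halfspace in $x_1-x_2$, and halfspaces have VC dimension $K+1$. For large $C$, the VC inequality shows that, with probability at least $1-T^{-2}/2$, the $M/2$ differences estimate the probability of every halfspace to within $1/8$. Apply this to both $f$ and $-f$. At least a quarter of the pairs then have $|\Delta_i(f)|\ge\sigma/4$, so $\Gamma(f)\ge\sigma/32$.

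For the second claim, choose coordinates in which $q$ has mean zero and identity covariance, and let $\bar x$ be the average of the menu. For a unit vector $g$, inequality (2) and Chernoff's bound give
$$\mathbb P(g^\top\bar x>1/512)\le\exp\big(-M/(24\cdot512^2)\big).$$
Take a union bound over a $1/2$-net of the sphere of size at most $5^K$. For large $C$, it shows that $\|\bar x\|_2\le1/256$ with probability at least $1-T^{-2}/2$. On both events, $|\bar f-q(f)|\le\sigma/256\le\Gamma(f)/8$. ∎

**Proof of Theorem 6.** It suffices to analyze one copy, since the regrets of the two copies against any comparator add. Pad its rounds to a multiple $T'\le T+n$ of $n$.

We analyze an ideal run in which each menu is redrawn until it is good. There are at most $T$ epochs, so by Lemma 5 the ideal and actual runs can be coupled to agree with probability at least $1-1/T$. Their regrets thus differ by at most $1$.

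All variables in the ideal run are bounded. This follows by induction on epochs: a bounded $\hat L$ gives a covariance bounded away from singular, and goodness then bounds the coefficients of each fit.

*Step 1: one epoch.* Consider an epoch with distribution $q=q_{\eta,\hat L}$ and $r$ sweeps, which return $Z_1,\dots,Z_r$. Let $G$ be the sum of its true losses, and put
$$Y=\sum_kZ_k,\qquad\hat G=\Pi Y,\qquad\gamma=\Gamma(\hat G).$$
One execution of step 2 of the algorithm changes $Y$ by a vector of norm at most $2n\le2h$. Since $\Pi$ is an orthogonal projection and $\Gamma\le\|\cdot\|$, the stopping rule gives $\gamma\le3h$. In every epoch except possibly the last, we also have $\gamma\ge h$.

Let $z_k$ be the value of $z$ during sweep $k$. In each round of this sweep, the played index has the law $p_k$ determined by
$$p_k^\top v=\bar v-\frac1{2M}\sum_iz_{k,i}\Delta_i(v).$$
Each $z_i$ follows projected gradient ascent on $[-1,1]$ from $0$, with step size $1/h$ and gradients bounded by $2m$. The standard regret bound gives
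$$\sum_kz_{k,i}\Delta_i(Z_k)\ge|\Delta_i(Y)|-\frac h2-\frac{2m^2r}h.$$
Summing over the $M/2$ pairs, we obtain
$$\sum_kp_k^\top Z_k\le\bar Y-\frac{\Gamma(Y)}2+\frac h8+\frac{m^2r}{2h}.\tag{7}$$

Because $G$ is affine and $\hat G$ is the least-squares fit, $\|Y-\hat G\|\le\|Y-G\|$. Hence
$$\frac{\Gamma(Y)}2\ge\frac\gamma2-\frac{\|Y-G\|}2\ge\frac\gamma2-\frac h{16}-\frac{\|Y-G\|^2}h.\tag{8}$$

The fit preserves the average over the menu, so goodness gives $\bar Y\le q(\hat G)+\gamma/8$. Goodness also gives $\sigma_q(\hat G)\le32\gamma\le96h$. Thus (6) applies to $\hat G$, and its last term is at most $6\cdot2^{-18}\cdot32^2\cdot3\gamma\le\gamma/8$. Combining these bounds with (7) and (8),
$$\sum_kp_k^\top Z_k\le\Phi_\eta(\hat L+\hat G)-\Phi_\eta(\hat L)-\frac\gamma4+\frac{3h}{16}+\varepsilon,\qquad\varepsilon=\frac{\|Y-G\|^2+m^2r/2}{n}.\tag{9}$$
Here we used $h\ge n$ in the definition of $\varepsilon$.

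*Step 2: summing over epochs.* Index the epoch quantities by $j$, and let $\hat L_{j+1}=\hat L_j+\hat G_j$. Consider the first $J$ epochs, for any $J$ not exceeding their total number.

The term $-\gamma_j/4+3h_j/16$ is at most $-h_j/16$ for $j<J$, and at most $h_J$ for $j=J$. The learning rates decrease, so the potential differences in (9) sum to at most $\Phi_{\eta_J}(\hat L_{J+1})$. By (5), this is at most $\hat L_{J+1}(u')+(Q-1)h_J$. The update of $h$ gives
$$Q(h_J-h_1)=\frac1{16}\sum_{j<J}h_j,$$
so the surplus pays exactly for the growth of the penalty. Summing over the sweeps of these epochs, we obtain, simultaneously for all $u\in\mathcal W$,
$$0\le\sum_kp_k^\top Z_k\le\hat L_{J+1}(u')+Qn+\sum_j\varepsilon_j.\tag{10}$$

*Step 3: expectations.* The menu, $p_k$, and the accumulated error $Y-G$ of the current epoch are all determined before sweep $k$. By (4), $\mathbb E\sum_kp_k^\top Z_k$ is the expected loss of the copy. Since $\Pi$ is linear and reproduces affine functions, the final $\hat L(u')$ is unbiased for the loss of $u'$ on the rounds of the copy.

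When $\sum_j\|Y_j-G_j\|^2$ is expanded into sweeps, all cross terms have mean zero. Its expectation is therefore at most $m^2(T'/m)$, and $\mathbb E\sum_j\varepsilon_j\le3mT'/(2n)$. By (10), the regret of the copy is at most
$$Qn+\frac{3mT'}{2n}+2=O\big(\sqrt{KmT\log T}+Km\log T\big).$$
The regret is also at most $T$, and $\min\{T,Km\log T\}\le\sqrt{KmT\log T}$. Since $m=O(K+d+\log T)$, the regret bound follows.

*Step 4: menus and operations.* An epoch that ends within the real horizon has $h\le\Gamma(\Pi Y)\le\|Y\|\le2T$, whether or not its menu is good. The number of epochs is therefore $O(Q\log T)=O(K\log^2T)$.

A round costs $O(1)$ operations, and the update after a sweep costs $O(M)\le O(m)$. Factoring the least-squares problem costs $O(MK^2)$ per epoch, or $\tilde O(K^4)$ in total. Each test in step 3 of the algorithm then costs $O(MK)$. There are at most $T/n\le\sqrt{T\log T}$ tests, and
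$$MK\sqrt{T\log T}\le T+M^2K^2\log T.$$
This proves the operation count.

*Step 5: sampling.* We must bound the slopes of the functions $\hat L_j$. Put $X=Qn+\sum_j\varepsilon_j$, whose expectation is polynomial in $K$ and $T$. Fix $j$, and let $\hat L$ be the cumulative estimate at the end of epoch $j$, or at the end of the game if that comes first.

By (10), $\hat L+X$ is nonnegative on the body $\{u':u\in\mathcal W\}$. This body has centroid $w_0$ and contains a ball of radius $r_1/2$. A nonnegative affine function on a convex body is at most $K+1$ times its value at the centroid. Hence
$$r_1\|\nabla\hat L\|_2\le(K+1)\big(\hat L(w_0)+X\big).$$
Optional stopping gives $\mathbb E\hat L(w_0)\le T$. Markov's inequality and a union bound over $j$ now show that, with probability at least $1-1/T$, all slopes are at most $(KT)^{C'}/r_1$, where $C'$ is an absolute constant.

If a slope ever exceeds this threshold, the implementation repeats its last action until the end of the game. Otherwise it calls the sampler of Section 2 with accuracy $1/(MT^2)$. These two changes add $O(1)$ to the regret. Each of the $\tilde O(K^2)$ samples costs $\mathrm{poly}(K,\log T,\log(r_2/r_1))$ oracle calls and operations, which completes the proof. ∎

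**Proof of Theorem 7.** Let $n$ be the least multiple of $M$ that is at least $\max\{d,\sqrt{MT/(K\log T)}\}$. Take $\eta=1/(128n)$, $\Phi=\Phi_\eta$, and $q_j=q_{\eta,\hat L_j}$. In each block, draw a fresh menu from $q_j$ and explore with sweeps of length $M$, so that $e_t=x_{i_t}$ has conditional mean $w_j$. Let $Y_j$ be the sum of the vectors returned by these sweeps, and set $\hat G_j=\Pi Y_j$.

For the analysis, replace $\hat G_j$ by $G_j$ whenever the menu is not good. By Lemma 5, this changes the regret by at most $1$. The estimates are then unbiased, and they are bounded for the same reason as in the previous proof.

On a good menu, $\sigma_j(\hat G_j)\le32\|Y_j\|\le64n$. On any other menu, $\sigma_j(\hat G_j)\le n$. Thus (6) applies, and it gives (3) because $6\eta\le1/(8n)$. By (4),
$$\mathbb E_j\sigma_j^2(\hat G_j-G_j)\le32^2\,\mathbb E_j\|Y_j-G_j\|^2\le1024\,nM.$$
Lemma 2 and (5) now give
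$$\mathcal R_T\le256\,nK\log T+(128M+1)\lceil T/n\rceil+2.$$
Substitute the value of $n$, and absorb the term $KM\log T$ as in Step 3 above. The number of probes is at most $\lceil T/n\rceil\le\sqrt{T\log T}+1$. ∎
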